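\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Htwo}{\mathcal{H}_2}
\newcommand{\Hinf}{\mathcal{H}_{\infty}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\title{\LARGE \bf
A Short Proof of the System Level Formulation of $\Htwo$ Control\\
for the Diffusion Equation on the Circle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
State feedback $\Htwo$ control of the diffusion equation on the circle is studied, with fully distributed actuation and no locality constraints. McCurdy, Gusty, and Jensen showed that the optimal controller can be recovered from an affinely constrained optimization over closed-loop mappings. A short and self-contained proof of their theorem is given. The affine constraint is evaluated at one real point for each spatial frequency, and the Pythagorean theorem then solves both problems at once, with uniqueness. No parameterization of stabilizing controllers is needed. Internal stability of the dynamic implementation is verified at the optimum, and an example shows that it can fail, in the operator norm sense, at other feasible points.
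\end{abstract}

\section{Introduction}

A controller for a spatially distributed system is often easier to design through the closed loop that it produces. \emph{System Level Synthesis} (SLS) \cite{wang2019,anderson2019} takes the maps from disturbance to state and from disturbance to control as decision variables, so that the plant equation becomes an affine constraint. The method originated in discrete time and finite dimensions. Continuous-time versions appear in \cite{jensen2022,du2024}, and a Hilbert space version, in discrete time over a finite horizon, appears in \cite{conger2024}.

McCurdy, Gusty, and Jensen \cite{mccurdy2025} treated a problem that is continuous in both space and time and has an infinite horizon. Their main result \cite[Thm.~1]{mccurdy2025} is that the $\Htwo$ optimal controller for the diffusion equation on the circle can be recovered from the solution of a closed-loop problem. Their argument follows the usual SLS route of matching the two feasible sets. Semigroup estimates bound the closed-loop maps of every stabilizing controller, the constraint is diagonalized, and every feasible pair is implemented through an auxiliary system \cite[Lemmas~1--3]{mccurdy2025}. The minimizer is computed afterwards, from an explicit parameterization and an inner-outer factorization.

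The theorem, however, concerns only the minimizers, and \textit{the minimizers can be identified without matching the feasible sets.} The results of this paper, for the plant and cost of \cite{mccurdy2025}, are the following:
\begin{itemize}
\item The theorem of \cite{mccurdy2025} is derived from a single inner product computation (Lemma~\ref{lem:orth}). The proof gives existence and uniqueness of both minimizers, and allows competitors that are dynamic, irrational, or not spatially invariant (Theorem~\ref{thm:main}).
\item The implementation proposed in \cite{mccurdy2025} is checked to be internally stable at the optimum. A feasible pair is exhibited for which its noise-to-control map is an unbounded operator (Section~\ref{sec:imp}).
\item The same inner product computation solves the Linear Quadratic Regulator (LQR) problem (Section~\ref{sec:LQR}).
\end{itemize}
The last two items are not used in the proof of the first.

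The ingredients are classical. The optimal gain is known, as is the fact that spatial invariance of the controller costs nothing \cite{bamieh2002,mccurdy2025}. Orthogonality of the optimal closed loop to its admissible perturbations underlies standard $\Htwo$ theory \cite{doyle1989}. Computing an $\Htwo$ inner product by evaluation at the mirror image of a pole is familiar from model reduction \cite{meier1967,vandooren2008}. The observation made here is that this evaluation, applied to the SLS constraint itself, replaces both the matching of feasible sets and the factorization.

\section{Notation \& Mathematical Preliminaries}

Write $\X=L^2(\mathbb{T})$, where $\mathbb{T}$ is the unit circle. Inner products are linear in the second argument. The functions $e_\kappa(\theta)=(2\pi)^{-1/2}e^{j\kappa\theta}$, $\kappa\in\mathbb{Z}$, form an orthonormal basis of $\X$. An operator $B$ is \emph{spatially invariant} if $Be_\kappa=\hat B_\kappa e_\kappa$ for scalars $\hat B_\kappa$, called its \emph{symbol}. In that case $\|B\|=\sup_\kappa|\hat B_\kappa|$.

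The Laplace transform of a signal $x$ is written $X(s)=\int_0^\infty e^{-st}x(t)\,dt$. It is holomorphic on ${\rm Re}(s)>0$ when $x$ is square integrable. A \emph{transfer function} is a holomorphic function on some right half-plane whose values are bounded operators. Two transfer functions are identified if they agree on a right half-plane. Those that are defined and bounded in norm on ${\rm Re}(s)\ge0$ form the class $\Hinf$. \emph{Strictly proper} may be read either as having a realization without feedthrough or as vanishing at infinity; the results hold under both readings.

\begin{definition}
Let $H$ be a transfer function with input space $\X$. Suppose that for each $\kappa$, $H(s)e_\kappa$ is the Laplace transform of a square integrable signal $h_\kappa$, the \emph{impulse response} of $H$ to $e_\kappa$. Then
\begin{equation}\label{eq:H2}
\|H\|_{\Htwo}^2:=\sum_{\kappa\in\mathbb{Z}}\int_0^\infty\|h_\kappa(t)\|^2\,dt .
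\end{equation}
Otherwise $\|H\|_{\Htwo}:=\infty$.
\end{definition}

For a system with exponentially stable semigroup $T(t)$ and bounded input and output operators $B$ and $C$, we have $h_\kappa(t)=CT(t)Be_\kappa$. Then \eqref{eq:H2} equals ${\rm Tr}(B^\dagger L_OB)$, where $L_O$ is the observability Gramian. The objective in \cite{mccurdy2025} is this trace divided by $2\pi$, which has the same minimizers.

\section{Problem Set Up}

\subsection{Diffusion Dynamics}
Fix $\alpha,\gamma>0$. The state $\psi$, control $u$, disturbance $w$, and performance output $z$ obey
\begin{equation}\label{eq:plant}
\tfrac{d}{dt}\psi=A\psi+u+w,\qquad
z=C\psi+Du=\begin{bmatrix}\gamma\psi\\ u\end{bmatrix}.
\end{equation}
Here $A=\alpha\partial_\theta^2$ has domain $\mathcal{D}(A)=\{f\in\X;\ f',f''\in\X\}$. It is self-adjoint, and
\[
Ae_\kappa=-a_\kappa e_\kappa,\qquad a_\kappa:=\alpha\kappa^2 .
\]

\subsection{Optimal Control Formulation}
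A \emph{controller} is a feedback law $U(s)=K(s)\Psi(s)$, where $K$ is a transfer function and $sI-A-K(s)$ has a bounded inverse on some right half-plane.\footnote{Since $\|(sI-A)^{-1}\|\le1/{\rm Re}(s)$ for ${\rm Re}(s)>0$, a Neumann series provides this inverse whenever $K$ is bounded on a right half-plane. This covers bounded static gains and all dynamic controllers with bounded input, output, and feedthrough operators.} Let $\mathbb{F}(P;K)$ be the resulting map from $w$ to $z$. As in \cite{mccurdy2025}, $K$ is \emph{internally stabilizing} if the closed-loop semigroup is exponentially stable and $\|\mathbb{F}(P;K)\|_{\Htwo}<\infty$. The design problem is
\begin{equation}\label{eq:Kproblem}
\begin{aligned}
&\argmin_K~\|\mathbb{F}(P;K)\|_{\Htwo}\\
&~~{\rm s.t.}~~K\text{ spatially invariant, internally stabilizing.}
\end{aligned}
\end{equation}

\section{Closed-Loop Formulation of the $\Htwo$ Problem}

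\subsection{Closed-Loop Mappings}
Under a controller $K$, the maps from $w$ to $\psi$ and $u$ are
\begin{equation}\label{eq:Phi}
\Phi^\psi=(sI-A-K)^{-1},\qquad \Phi^u=K\Phi^\psi .
\end{equation}
Thus $\mathbb{F}(P;K)=C\Phi^\psi+D\Phi^u$ and, on a right half-plane,
\begin{equation}\label{eq:affine}
(sI-A)\Phi^\psi(s)-\Phi^u(s)=I .
\end{equation}
The closed-loop problem drops $K$ and optimizes over the pair $\Phi=(\Phi^\psi,\Phi^u)$:
\begin{equation}\label{eq:CLproblem}
\begin{aligned}
&\argmin_{\Phi^\psi,\Phi^u\in\Hinf}~\|C\Phi^\psi+D\Phi^u\|_{\Htwo}\\
&~~{\rm s.t.}~~\Phi^\psi,\Phi^u\text{ spatially invariant, strictly proper,}\\
&~~~~~~~~\text{\eqref{eq:affine} holds for }{\rm Re}(s)\ge0 .
\end{aligned}
\end{equation}
In \cite{mccurdy2025}, \eqref{eq:affine} is written in the equivalent form obtained by testing against arbitrary elements of $\X$. We abbreviate $J(\Phi):=\|C\Phi^\psi+D\Phi^u\|_{\Htwo}^2$.

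\subsection{Common Solution of the Two Problems}
Set $\lambda_\kappa:=\sqrt{a_\kappa^2+\gamma^2}$ and $p_\kappa:=\lambda_\kappa-a_\kappa$, so that
\begin{equation}\label{eq:key}
p_\kappa(\lambda_\kappa+a_\kappa)=\gamma^2 .
\end{equation}
Let $K_\star$ be the static gain with symbol $-p_\kappa$. Its closed-loop pair $\Phi_\star$ has symbols
\begin{equation}\label{eq:star}
\hat\Phi^\psi_{\star,\kappa}(s)=\frac{1}{s+\lambda_\kappa},\qquad
\hat\Phi^u_{\star,\kappa}(s)=\frac{-p_\kappa}{s+\lambda_\kappa},
\end{equation}
so the impulse response of $\mathbb{F}(P;K_\star)$ to $e_\kappa$ is
\[
z_\kappa(t):=e^{-\lambda_\kappa t}\begin{bmatrix}\gamma e_\kappa\\ -p_\kappa e_\kappa\end{bmatrix}.
\]
Norms and inner products of output signals are taken in $L^2([0,\infty);\X\oplus\X)$.

\begin{lemma}\label{lem:feasible}
The gain $K_\star$ is feasible for \eqref{eq:Kproblem} and the pair $\Phi_\star$ is feasible for \eqref{eq:CLproblem}. Moreover, $\|z_\kappa\|^2=p_\kappa$ and $J(\Phi_\star)=\sum_\kappa p_\kappa<\infty$.
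\end{lemma}
\begin{proof}
This is a direct check; see Appendix~\ref{app:feasible}.
\end{proof}

The next lemma says that $z_\kappa$ is orthogonal to every finite-energy output that the control alone can produce.

\begin{lemma}\label{lem:orth}
Fix $\kappa\in\mathbb{Z}$. Let $x,u\in L^2([0,\infty);\X)$ satisfy
\begin{equation}\label{eq:hom}
(s+a_\kappa)\ip{e_\kappa}{X(s)}=\ip{e_\kappa}{U(s)}
\end{equation}
on some right half-plane. Then $d:=[\gamma x~~u]^\top$ is orthogonal to $z_\kappa$.
\end{lemma}
\begin{proof}
Both sides of \eqref{eq:hom} are holomorphic on ${\rm Re}(s)>0$, so \eqref{eq:hom} holds at $s=\lambda_\kappa$. Integrating a signal against $e^{-\lambda_\kappa t}$ evaluates its Laplace transform at this point. Hence, by \eqref{eq:hom} and \eqref{eq:key},
\begin{align*}
\ip{z_\kappa}{d}
&=\gamma^2\ip{e_\kappa}{X(\lambda_\kappa)}-p_\kappa\ip{e_\kappa}{U(\lambda_\kappa)}\\
&=\big(\gamma^2-p_\kappa(\lambda_\kappa+a_\kappa)\big)\ip{e_\kappa}{X(\lambda_\kappa)}=0 .
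\end{align*}
\end{proof}

The following statement contains \cite[Thm.~1]{mccurdy2025}.

\begin{theorem}\label{thm:main}
For the plant \eqref{eq:plant}, $\Phi_\star$ is the unique solution of \eqref{eq:CLproblem}, and $K_\star$ is the unique transfer function that solves \eqref{eq:Kproblem}. Both optimal values equal $(\sum_\kappa p_\kappa)^{1/2}$. The solution of \eqref{eq:Kproblem} is recovered from that of \eqref{eq:CLproblem} by
\begin{equation}\label{eq:recover}
\hat K_{\star,\kappa}=\hat\Phi^u_{\star,\kappa}(s)\big/\hat\Phi^\psi_{\star,\kappa}(s).
\end{equation}
The same holds if spatial invariance is removed from the constraints of either problem.
\end{theorem}
\begin{proof}
Let $\Phi$ be any pair of transfer functions that has $J(\Phi)<\infty$ and satisfies \eqref{eq:affine} on some right half-plane. This includes every feasible point of \eqref{eq:CLproblem} with finite cost, and the closed-loop pair of every internally stabilizing controller.

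Write the impulse response of $C\Phi^\psi+D\Phi^u$ to $e_\kappa$ as $z_\kappa+d_\kappa$, with $d_\kappa=[\gamma x~~u]^\top$. Then $x$ and $u$ are square integrable, with transforms
\[
X=(\Phi^\psi-\Phi^\psi_\star)e_\kappa,\qquad U=(\Phi^u-\Phi^u_\star)e_\kappa .
\]
Both $\Phi$ and $\Phi_\star$ satisfy \eqref{eq:affine}, so $(sI-A)X=U$. Pairing with $e_\kappa$ gives \eqref{eq:hom}, and Lemma~\ref{lem:orth} gives $d_\kappa\perp z_\kappa$. Therefore
\[
J(\Phi)=\sum_\kappa\|z_\kappa+d_\kappa\|^2=J(\Phi_\star)+\sum_\kappa\|d_\kappa\|^2 .
\]
So $J(\Phi)\ge J(\Phi_\star)$, with equality only if every $d_\kappa$ vanishes, that is, only if $\Phi=\Phi_\star$.

By Lemma~\ref{lem:feasible}, it follows that $\Phi_\star$ is the unique solution of \eqref{eq:CLproblem}, that $K_\star$ solves \eqref{eq:Kproblem}, and that the values are as stated. Any solution $K$ of \eqref{eq:Kproblem} has closed-loop pair $\Phi_\star$, so $K\Phi^\psi_\star=\Phi^u_\star$. Applying this to $e_\kappa$ and using \eqref{eq:star} gives $K(s)e_\kappa=-p_\kappa e_\kappa$. Hence $K=K_\star$, and \eqref{eq:recover} holds. Spatial invariance of $\Phi$ and $K$ was not used.
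\end{proof}

\begin{remark}
Identity \eqref{eq:key} is the scalar Riccati equation, and the textbook way to use it is to complete a square along trajectories. For \eqref{eq:CLproblem}, one would first show that the impulse responses of an arbitrary feasible pair solve a differential equation, identify their initial values, and remove a boundary term at $t=\infty$. Evaluating the constraint at $\lambda_\kappa$ makes these steps unnecessary.
\end{remark}

\section{Internally Stable Implementation of the Optimal Controller}\label{sec:imp}

The static law $u=K_\star\psi$ is already exponentially stabilizing. For completeness, we also treat the dynamic implementation of \cite{mccurdy2025}. Let $G$ have symbols $\hat G_\kappa(s)$ such that $G^{-1}$ and $G^{-1}(sI-A)$ are in $\Hinf$, and $s/\hat G_\kappa(s)\to1$ as $s\to\infty$ for each $\kappa$. One choice is $\hat G_\kappa(s)=s+1+\kappa^2$. With measurement noise $n$, the implementation of a pair $\Phi$ is
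\begin{equation}\label{eq:imp}
V=\Psi+N+(I-G\Phi^\psi)V,\qquad U=G\Phi^uV .
\end{equation}
It is \emph{internally stable} if the six operator-valued maps from $(n,w)$ to $(\psi,u,v)$ are in $\Hinf$.

\begin{lemma}\label{lem:imp}
Let $\Phi$ be feasible for \eqref{eq:CLproblem}, and let $G$ be as above. Then \eqref{eq:imp} has input-output symbol $\hat\Phi^u_\kappa/\hat\Phi^\psi_\kappa$, and it is internally stable if and only if
\begin{equation}\label{eq:extra}
(sI-A)\Phi^u\in\Hinf .
\end{equation}
The optimal pair $\Phi_\star$ satisfies \eqref{eq:extra}.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:imp}.
\end{proof}

For strictly proper stable rational matrices, \eqref{eq:extra} is automatic. Here $A$ is unbounded, and the condition can fail.

\begin{proposition}\label{prop:example}
Let $c_\kappa=1/(1+|\kappa|)$. The pair with symbols
\begin{equation}\label{eq:example}
\hat\Phi^\psi_\kappa(s)=\frac{s+1-c_\kappa}{(s+1)(s+a_\kappa)},\qquad
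\hat\Phi^u_\kappa(s)=\frac{-c_\kappa}{s+1}
\end{equation}
is feasible for \eqref{eq:CLproblem} and has finite cost. It violates \eqref{eq:extra}, and it is not of the form \eqref{eq:Phi} for any $K$ whose values are bounded operators.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:example}.
\end{proof}

\begin{remark}
The proof of \cite[Lemma~3]{mccurdy2025} concludes that all six operator-valued maps are in $\Hinf$ for every feasible pair. That conclusion needs the additional hypothesis \eqref{eq:extra}: in \eqref{eq:example} each spatial frequency is stable, but the bounds are not uniform in $\kappa$. The proof of Theorem~\ref{thm:main} above does not pass through this step.
\end{remark}

\section{Equivalence to LQR Control}\label{sec:LQR}

Lemma~\ref{lem:orth} also yields \cite[Prop.~2]{mccurdy2025}, without the theory of operator Riccati equations.

\begin{proposition}
Let $w=0$ and $\psi(0)=\psi_0\in\X$ in \eqref{eq:plant}, with solutions understood in the mild sense. The control generated by $u=K_\star\psi$ is the unique minimizer of $\int_0^\infty(\gamma^2\|\psi\|^2+\|u\|^2)\,dt$.
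\end{proposition}
\begin{proof}
The cost is $\|z\|^2$. Under $K_\star$ the output is $z_\star=\sum_\kappa\ip{e_\kappa}{\psi_0}z_\kappa$, and the series converges because the $z_\kappa$ are orthogonal with bounded norms. Any control of finite cost has output $z_\star+d$, where $d=[\gamma x~~\tilde u]^\top$ is square integrable and
\[
\ip{e_\kappa}{x(t)}=\int_0^te^{-a_\kappa(t-\tau)}\ip{e_\kappa}{\tilde u(\tau)}\,d\tau .
\]
Taking Laplace transforms shows that $(x,\tilde u)$ satisfies \eqref{eq:hom} for every $\kappa$. So $d\perp z_\star$, and the cost is $\|z_\star\|^2+\|d\|^2$.
\end{proof}

\section{Conclusion}

For the fully actuated diffusion equation on the circle, the $\Htwo$ design problem and its closed-loop formulation were solved together, using one scalar consequence of the affine constraint per spatial frequency. The argument relies on an explicit candidate, so it does not solve problems with added locality constraints. For those problems, Lemma~\ref{lem:imp} shows that the convex condition \eqref{eq:extra} is exactly what a feasible pair needs for the implementation \eqref{eq:imp} to be internally stable.

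\begin{appendix}

\subsection{Proof of Lemma~\ref{lem:feasible}}\label{app:feasible}
\begin{proof}
Since $\lambda_\kappa\ge\gamma$, \eqref{eq:key} gives $0<p_\kappa\le\gamma$, so $K_\star$ is bounded. The semigroup generated by $A+K_\star$ has symbol $e^{-\lambda_\kappa t}$, and hence norm at most $e^{-\gamma t}$. The closed-loop maps \eqref{eq:star} have no feedthrough. On ${\rm Re}(s)\ge0$ they satisfy \eqref{eq:affine} and have norms at most $1/|s+\gamma|$ and $\gamma/|s+\gamma|$. They are therefore strictly proper and in $\Hinf$. Finally, by \eqref{eq:key},
\[
\|z_\kappa\|^2=\frac{\gamma^2+p_\kappa^2}{2\lambda_\kappa}
=\frac{p_\kappa(\lambda_\kappa+a_\kappa+p_\kappa)}{2\lambda_\kappa}=p_\kappa ,
\]
which is summable because $p_\kappa\le\gamma^2/(\alpha\kappa^2)$ for $\kappa\ne0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:imp}}\label{app:imp}
\begin{proof}
Fix $\kappa$ and omit it from the notation. The constraint reads $(s+a)\hat\Phi^\psi-\hat\Phi^u=1$. It gives $\hat G\hat\Phi^\psi=\hat G(1+\hat\Phi^u)/(s+a)\to1$ as $s\to\infty$, so the inner loop of \eqref{eq:imp} is well posed at each frequency. The loop equations are
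\[
\hat G\hat\Phi^\psi\hat v=\hat\psi+\hat n,\quad
\hat G\hat\Phi^u\hat v=\hat u,\quad
(s+a)\hat\psi=\hat u+\hat w .
\]
The first two give the input-output symbol. Multiplying the first by $s+a$ and subtracting the second gives $\hat G\hat v=(s+a)\hat n+\hat w$. Substituting back yields, as in \cite{mccurdy2025},
\[
\begin{bmatrix}\hat\psi\\ \hat u\\ \hat v\end{bmatrix}
=\begin{bmatrix}
\hat\Phi^u&\hat\Phi^\psi\\
(s+a)\hat\Phi^u&\hat\Phi^u\\
(s+a)\hat G^{-1}&\hat G^{-1}
\end{bmatrix}
\begin{bmatrix}\hat n\\ \hat w\end{bmatrix}.
\]
Five entries are symbols of elements of $\Hinf$ by hypothesis. The remaining one is the symbol of $(sI-A)\Phi^u$. For $\Phi_\star$ and ${\rm Re}(s)\ge0$, its modulus is $p|s+a|/|s+\lambda|\le\gamma$, because $0\le a\le\lambda$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:example}}\label{app:example}
\begin{proof}
Substitution verifies \eqref{eq:affine}. Since $c_0=1$ and $a_0=0$, we have $\hat\Phi^\psi_0=1/(s+1)$. On ${\rm Re}(s)\ge0$, we have $|\hat\Phi^\psi_\kappa|\le1/|s+a_\kappa|\le1/|s+\alpha|$ for $\kappa\neq0$, and $|\hat\Phi^u_\kappa|\le1/|s+1|$ for all $\kappa$. Both maps are thus in $\Hinf$ and vanish at infinity. A realization without feedthrough is
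\begin{gather*}
\dot\xi_\kappa=-\xi_\kappa+w_\kappa,\qquad u_\kappa=-c_\kappa\xi_\kappa,\qquad \psi_0=\xi_0,\\
\dot\psi_\kappa=-a_\kappa\psi_\kappa+u_\kappa+w_\kappa\quad(\kappa\ne0).
\end{gather*}
The impulse response of $\hat\Phi^u_\kappa$ has squared norm $c_\kappa^2/2$. For $\kappa\ne0$, that of $\hat\Phi^\psi_\kappa$ is $e^{-a_\kappa t}-c_\kappa(e^{-t}*e^{-a_\kappa t})$, whose squared norm is at most $2/a_\kappa$ by Young's inequality. Both bounds are summable, so the cost is finite.

On the other hand, $c_\kappa a_\kappa\to\infty$ as $|\kappa|\to\infty$. For each $s$ with ${\rm Re}(s)>0$, the symbols
\[
(s+a_\kappa)\hat\Phi^u_\kappa=-\frac{c_\kappa(s+a_\kappa)}{s+1},\qquad
\frac{\hat\Phi^u_\kappa}{\hat\Phi^\psi_\kappa}=-\frac{c_\kappa(s+a_\kappa)}{s+1-c_\kappa}
\]
are therefore unbounded in $\kappa$. The first shows that \eqref{eq:extra} fails. The second shows that no bounded operator $K(s)$ satisfies $K(s)\Phi^\psi(s)=\Phi^u(s)$.
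\end{proof}

\end{appendix}

\end{document}
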